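# Strategic Robustness without an Adversary: Optimal Guarantees for Information-Penalized Simulator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator of limited capacity makes errors, and a policy optimizer can exploit them. Dann, Mansour and Mohri (2026) respond by training the simulator against an adversary, and they bound its value error by its average prediction error times a coverage constant. We ask whether the adversary and the coverage constant are needed when capacity is measured by the information that the simulator's latent state carries.

At the population level, neither is needed. Add an information penalty of weight $\beta$ to the usual variational likelihood. We prove three results. (1) Every minimizer evaluates every stationary policy, under every reward, with normalized error at most $17\beta(\sqrt D+D)$, where $D$ is the KL divergence of the policy from the data policy. The horizon, the number of states and the prediction error do not otherwise enter. (2) The resulting trade-off between information and exploitability is worst-case optimal among all latent simulators, including those trained adversarially. (3) The guarantee depends on letting the encoder see the next state during training. State abstractions and the information bottleneck need $1/\epsilon^2$ nats for accuracy $\epsilon$, where $1/\epsilon$ suffice.

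## 1 Introduction

Model-based reinforcement learning fits a simulator $\hat P$ to transitions from an environment $P$ and then optimizes a policy inside it. Many simulators compress each transition through a latent variable. Compression introduces errors that more data will not remove, and the optimizer has an incentive to find them.

Dann, Mansour and Mohri (2026), henceforth DMM, therefore judge a simulator by its *strategic robustness*:
$$\max_{\pi\in\Pi}\,|V_\pi(P)-V_\pi(\hat P)|. \tag{1}$$
They argue that likelihood, being an average over the data, is a poor proxy for this maximum, and they replace it with a game against a critic. Their guarantee is the average one-step error times a coverage constant $\kappa$, the largest density ratio between a policy's occupancy and the data. A simulator with KL loss $L$ gets only a bound of order $\sqrt{\kappa L}$. They call this square root the Schützenberger–Pinsker tax.

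These bounds allow the errors to lie wherever they do the most harm. But the location of the errors depends on how capacity is rationed. This suggests a question: *how much information must a simulator retain to make (1) small, and does it take an adversary to choose that information?*

We determine the amount and show that an average-case objective attains it. Let $X$ be a state-action pair from the data, $Y$ the next state, and $Z$ a latent code of the transition. The objective is
$$J_\beta(Z)=I(X;Y\mid Z)+\beta\, I(X,Y;Z). \tag{2}$$
It involves no reward, critic or policy search. It works because a rare transition is cheap to mispredict, but is cheap to encode by the same factor. Our contributions are as follows:

- **A Coverage-Free Guarantee:** Minimizers of (2) have value error $O(\beta(\sqrt D+D))$ on all policies at divergence $D$ (Theorem 1). The divergence may be measured inside the simulator. For approximate minimizers, $\kappa$ multiplies only the optimization error.
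- **Optimality among All Simulators:** If some simulator with $K$ latent states has loss $L$, then $O(\log K+L(\sqrt D+D)/\epsilon)$ nats suffice for accuracy $\epsilon$ (Proposition 2). The second term is necessary for every $D$ (Theorem 4).
- **The Origin of the Square Root:** Encoders that do not see the next state need $\Theta(LD/\epsilon^2)$ nats (Theorem 5).
- **Limits of Fixed-Length Codes and Critics:** Bounding the number of latent states costs exponentially more in $D$. Certifying robustness by a one-step critic can cost unboundedly more (Proposition 6).

**Related Work.** Existing guarantees for latent models bound the value error by a prediction loss (Gelada et al., 2019; Delgrange et al., 2022; Cui et al., 2026). Value-equivalent compression puts the maximum over policies into the objective (Arumugam and Van Roy, 2022). Objective (2) is the Lagrangian of relaxed Wyner common information (Gastpar and Sula, 2019), and our starting point is the information-theoretic description of hypercontractivity (Nair, 2014). To our knowledge, its consequences for policy values and the matching lower bounds are new. Appendix A gives a fuller comparison.

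**Paper Organization.** Section 2 fixes notation and Section 3 describes the objective. Section 4 states the guarantees and Section 5 the lower bounds. The proofs are in Appendices B and C.

## 2 Setup and Notation

We consider a finite MDP with kernel $P$, initial law $\rho_0$, discount $\gamma\in(0,1)$ and rewards in $[0,1]$. We write $x=(s,a)$ and $P_xh=\sum_yP(y\mid x)h(y)$. Policies are stationary and may be randomized, as in DMM. Logarithms are natural.

For a kernel $M$, let $d^M_\pi(x)=\sum_t\gamma^t\Pr[x_t=x]$ be the occupancy of $\pi$, and let $\bar d^M_\pi=(1-\gamma)d^M_\pi$. Then $V_\pi(M)=\sum_xd^M_\pi(x)r(x)$. The normalized value gap is
$$\mathrm{Gap}_\pi(\hat P)=(1-\gamma)\,|V_\pi(P)-V_\pi(\hat P)|\in[0,1].$$

The data are $X\sim\mu$ and $Y\sim P(\cdot\mid X)$. In the main case, $\mu=\bar d^P_{\pi_0}$ for a data policy $\pi_0$. This includes data pooled from several policies, since occupancies form a convex set. The *divergence* of $\pi$ in $M$ is then the quantity used in KL-regularized policy optimization:
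$$D^M_\pi=\mathbb E_{M,\pi}\Big[\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi(\cdot\mid s_t)\,\|\,\pi_0(\cdot\mid s_t)\big)\Big]. \tag{3}$$
If $\mu$ is not an occupancy, we instead set
$$D^M_\pi=\mathrm{KL}(\bar d^M_\pi\,\|\,\mu)/(1-\gamma). \tag{4}$$
We abbreviate $D_\pi=D^P_\pi$. Under DMM's coverage condition $d^P_\pi\le\kappa\mu$, both definitions give $D_\pi\le\log((1-\gamma)\kappa)/(1-\gamma)$.

A simulator is *$(\epsilon,D)$-robust* for a reward if $\mathrm{Gap}_\pi(\hat P)\le\epsilon$ whenever $D_\pi\le D$. This is criterion (1) with $\Pi$ a KL ball.

## 3 What Should a Simulator Pay For? Rate and Objective

A *latent simulator* has the form
$$\hat P(y\mid x)=\sum_z\phi(z\mid x)\,\psi(y\mid z),$$
with finitely many latent states $z$. Its *loss* is $\mathbb E_\mu\mathrm{KL}(P_X\|\hat P_X)$. Its *rate* is $I(X,\hat Y;Z)$, where $X\sim\mu$, $Z\sim\phi(\cdot\mid X)$ and $\hat Y\sim\psi(\cdot\mid Z)$. This is the measure of latent size introduced by Wyner (1975). It is at most the logarithm of the number of latent states.

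An *encoder* is a kernel $q(z\mid x,y)$ that attaches a finite random variable $Z$ to the real transition $(X,Y)$. It *induces* the simulator with
$$\phi(z\mid x)=\Pr[Z=z\mid X=x],\qquad \psi(y\mid z)=\Pr[Y=y\mid Z=z],$$
where $\phi$ is arbitrary off the support of $\mu$. The encoder $q$ is used only in training.

Objective (2) is a conditional variational autoencoder loss (Sohn et al., 2015) with one extra term:
$$\mathbb E\Big[-\log\psi(Y\mid Z)+\log\frac{q(Z\mid X,Y)}{\phi(Z\mid X)}+\beta\log\frac{q(Z\mid X,Y)}{p(Z)}\Big].$$
For fixed $q$, this is minimized by the induced $\phi$ and $\psi$ and by the law $p$ of $Z$. The minimum equals $H(Y\mid X)+J_\beta(Z)$.

Our guarantee needs only a local form of optimality.

**Definition.** An encoder is *$\tau$-stable* if $J_\beta((Z,B))\ge J_\beta(Z)-\tau$ for every random bit $B$ generated from $(X,Y,Z)$.

An encoder within $\tau$ of the infimum of $J_\beta$ is $\tau$-stable. In particular, a minimizer is $0$-stable.

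## 4 Guarantees for the Penalized Likelihood

**Theorem 1 (Robustness without an Adversary).** *Let $0<\beta\le1/48$, and let $\hat P$ be induced by a $\tau$-stable encoder. Take any reward, any policy $\pi$, and either $M\in\{P,\hat P\}$ such that $D=D^M_\pi$ is finite. Then $\kappa=\max_xd^M_\pi(x)/\mu(x)$ is finite, with $0/0=0$, and*
$$\mathrm{Gap}_\pi(\hat P)\le 17\beta\big(\sqrt D+D\big)+17\Big(\sqrt{\kappa\tau}+\frac{\kappa\tau}{\beta}\Big).$$
*For a minimizer of $J_\beta$, the second term vanishes.*

The simulator's prediction error does not appear in this bound, and it need not be small (Proposition 6). The proof has three steps:

1. Stability forces $X$ and $Y$ to be only $O(\beta)$-correlated given $Z$, in a sense that extends to rare events.
2. A policy can use this correlation only through the part of its distribution shift that $Z$ fails to record. That part is lost at the next transition, so its total is bounded by roughly the divergence $D$ that the policy supplies.
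3. A total-variance argument removes the horizon.

We next bound the information that is spent.

**Proposition 2 (Rate Guarantee).** *The objective $J_\beta$ has a minimizer. If some simulator with $K$ latent states has loss at most $L$, then every minimizer induces a simulator of rate at most*
$$2\log K+2L/\beta.$$
*For each $\tau>0$, the same bound holds for some $\tau$-stable encoder with at most $2^{L/\tau}K$ latent states.*

One may always take $K=1$ and $L=I(X;Y)$. Choosing $\beta=\epsilon/(17(\sqrt D+D))$, when this is at most $1/48$, gives a simulator that is $(\epsilon,D)$-robust for all rewards and has
$$\text{rate}\le 2\log K+\frac{34\,L\,(\sqrt D+D)}{\epsilon}. \tag{5}$$
At a given rate, the value gap is thus linear in $L$ and logarithmic in $\kappa$.

Since $M=\hat P$ is allowed in Theorem 1, the guarantee can be evaluated without deploying the policy.

**Corollary 3 (Safe Planning).** *Let $\hat P$ be induced by a minimizer of $J_\beta$ with $\beta\le1/48$. Put $b(\pi)=17\beta\big((D^{\hat P}_\pi)^{1/2}+D^{\hat P}_\pi\big)$. If $\hat\pi$ maximizes $(1-\gamma)V_\pi(\hat P)-b(\pi)$, then for every $\pi$,*
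$$(1-\gamma)\big(V_\pi(P)-V_{\hat\pi}(P)\big)\le2b(\pi).$$
*In particular, when the data come from $\pi_0$, the policy $\hat\pi$ is at least as good as $\pi_0$ in the real environment.*

*Proof.* By Theorem 1, the maximized quantity lies between $(1-\gamma)V_\pi(P)-2b(\pi)$ and $(1-\gamma)V_\pi(P)$. Also $b(\pi_0)=0$. ∎

## 5 Lower Bounds

In this section $c>0$ is a universal constant. An *$L$-instance* is an MDP with $\gamma=1/2$, together with a data policy, for which some simulator with three latent states and deterministic $\phi$ has loss at most $L$.

### 5.1 Optimality among all simulators

**Theorem 4 (Optimal Trade-off).** *Let $L,D>0$ and $0<\epsilon\le\sqrt{\min(1,L)\min(1,D)}/576$. There is an $L$-instance on which every latent simulator that is $(\epsilon,D)$-robust for all rewards has*
$$\text{rate}\ge \frac{c\,L\,(\sqrt D+D)}{\epsilon}.$$
*If $D\ge2$, this holds even when robustness is required for only one fixed, known reward.*

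This matches (5) up to a constant factor and the additive $2\log3$. For $D\ge2$, it applies in particular to an exact minimizer of (1) under a rate constraint. Such a minimizer may be far cheaper on particular instances. In the worst case, knowing the reward and searching over policies saves only a constant factor.

### 5.2 Encoders that do not see the next state

Call an encoder *forward* if $q(z\mid x,y)$ does not depend on $y$. On forward encoders, (2) is the information bottleneck of Tishby et al. (1999).

**Theorem 5 (The Square Root for Forward Encoders).**

- *(A) Upper bound. For $\beta\le1/48$, a minimizer of $J_\beta$ among forward encoders exists. Its simulator satisfies $\mathrm{Gap}_\pi(\hat P)\le6\sqrt{\beta D_\pi}$ for all rewards and policies. It also satisfies the rate bound of Proposition 2 whenever the comparison simulator has deterministic $\phi$.*
- *(B) Lower bound. Let $D\ge2$, and take the instance and fixed reward of Theorem 4. An $(\epsilon,D)$-robust simulator that is induced by a forward encoder has rate at least $cLD/\epsilon^2$. So does one with deterministic $\phi$ and arbitrary $\psi$.*

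The same likelihood objective therefore pays the square root with a forward encoder and avoids it with a general one.

### 5.3 Fixed-length codes and one-step critics

**Proposition 6 (Two Costlier Requirements).**

- *(A) Number of latent states. Let $D\ge2$, with $L$ and $\epsilon$ as in Theorem 4. On some $L$-instance with a fixed reward, every $(\epsilon,D)$-robust simulator with $K$ latent states has $\log K\ge cLe^D/\epsilon$.*
- *(B) Critic loss. For all $0<L\le1$ and $R>0$, there is an $L$-instance on which every simulator of rate at most $R$ has $\mathbb E_\mu\mathrm{TV}(P_X,\hat P_X)>\sqrt L/32$.*

Part (A) shows that a factor $e^D$, of the size of a density ratio, is unavoidable when capacity means the number of latent states.

Part (B) concerns DMM's TV critic and their Error-MDP, whose reward is the one-step error, here for the discrete metric. Take $R=2\log3+2L/\beta$. The minimizer of $J_\beta$ then has Error-MDP value above $\sqrt L/16$, already under $\pi_0$. Yet its value gap on any fixed KL ball is $O(\beta)$, with $\beta$ as small as we like. The Error-MDP bound can thus be loose by an arbitrary factor, and Theorem 1 cannot be derived from it.

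## 6 Conclusion

Up to the cost of a baseline model, robustness to policies at divergence $D$ requires $\Theta(L(\sqrt D+D)/\epsilon)$ nats per transition in the worst case. A penalized likelihood attains this cost without reference to rewards or policies.

**Limitations.** Our results concern approximation at the population level. Rare transitions must still be observed before they can be learned, and coverage reappears through $\kappa\tau$. We give no sample complexity bound and no efficient method for finding a stable encoder. The lower bounds use $\gamma=1/2$, and the constants are not optimized.

## A Extended Discussion of Related Work

**Guarantees for latent models.** Gelada et al. (2019) and Delgrange et al. (2022) control values through uniform or on-policy one-step losses. Cui et al. (2026) bound planning regret by the square root of a training risk times a density-ratio factor. Janner et al. (2019) add a policy-shift term to the model error, and that term does not shrink as the model improves. Theorem 1 has no model-error term, and it multiplies the policy shift by $\beta$.

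**Compression in reinforcement learning.** Abel et al. (2019) compress states to imitate one expert, and pass to values by Pinsker's inequality. Eysenbach et al. (2021) compress jointly with the policy being learned. Arumugam and Van Roy (2022) study the information that a model retains about an unknown MDP, under a distortion defined by a supremum over policies and value functions. Our rate is per transition, and our objective has no such supremum.

**Distribution shift.** Amortila et al. (2024) show that least squares amplifies misspecification by the density ratio. They remove the amplification with a minimax procedure, assuming uniformly small misspecification. Kwa et al. (2024) show that a KL constraint does not protect against heavy-tailed reward errors. In our setting, the required control of the tails follows from optimality for (2).

**Information theory.** Hypercontractivity of a pair of random variables (Ahlswede and Gács, 1976) is equivalent to an inequality between mutual informations (Nair, 2014), and is tied to the Gray–Wyner region (Beigi and Gohari, 2015). For $\tau=0$, Lemma 7 below is essentially that equivalence applied given $Z$. Its forward analogue relates the information bottleneck to strong data processing (Anantharam et al., 2013; see also Wu and Fischer, 2020). Lemma 10 adapts the total-variance technique of Azar et al. (2013).

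## B Analysis of the Penalized Likelihood

All expectations are over $(X,Y,Z)$ under the data and the encoder. For $F\ge0$, let
$$\mathrm{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF.$$
Let $\mathrm{Ent}_Z(F)$ be the same quantity computed given $Z$ and then averaged. Both are nonnegative and homogeneous of degree one, and
$$\mathrm{Ent}(F)=\mathrm{Ent}(\mathbb E[F\mid Z])+\mathrm{Ent}_Z(F).$$
We use two standard facts. The first is Gibbs' inequality,
$$\mathbb E[FG]\le\mathrm{Ent}(F)+\mathbb E[F]\log\mathbb E e^G.$$
The second is that $\mathrm{Ent}(F)\le\mathbb E[\lambda\,\varphi(F/\lambda)]$ for all $\lambda>0$, with equality at $\lambda=\mathbb EF$. Here $\varphi(\omega)=\omega\log\omega-\omega+1$.

### B.1 Auxiliary lemmas

In this subsection the encoder is $\tau$-stable and $\beta\le1/48$.

**Lemma 7 (Entropy Inequality).** *For every $F=F(X,Y,Z)\ge0$,*
$$\mathrm{Ent}_Z(\mathbb E[F\mid X,Z])+\mathrm{Ent}_Z(\mathbb E[F\mid Y,Z])\le(1+2\beta)\,\mathrm{Ent}_Z(F)+\frac{2\tau\|F\|_\infty}{\beta}.$$

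*Proof.* Assume $F\not\equiv0$. Let $\zeta=\beta/(1+2\beta)\ge\beta/2$ and $f=\zeta F/\|F\|_\infty$. Draw a bit $B$ with $\Pr[B=1\mid X,Y,Z]=f$. Expanding $J_\beta$ in entropies, stability reads
$$I(X;B\mid Z)+I(Y;B\mid Z)\le(1+\beta)\,I(X,Y;B\mid Z)+\tau.$$
For $W$ equal to $X$, $Y$ or $(X,Y)$,
$$I(W;B\mid Z)=\mathrm{Ent}_Z(\mathbb E[f\mid W,Z])+\mathrm{Ent}_Z(1-\mathbb E[f\mid W,Z]).$$
On the left side of the stability inequality, drop the second terms.

For the right side, note that $\frac{\zeta}{1-\zeta}t\log t-(1-t)\log(1-t)$ is convex on $[0,\zeta]$. Jensen's inequality gives $\mathrm{Ent}_Z(1-f)\le\frac{\zeta}{1-\zeta}\mathrm{Ent}_Z(f)$. The right side is therefore at most
$$\frac{1+\beta}{1-\zeta}\mathrm{Ent}_Z(f)+\tau=(1+2\beta)\mathrm{Ent}_Z(f)+\tau.$$
Multiply by $\|F\|_\infty/\zeta$. ∎

Call $\xi=\xi(Y,Z)$ a *test* if $|\xi|\le1$ and $\mathbb E[\xi\mid Z]=0$. For $w=w(X,Z)\ge0$, put
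$$\mathcal D(w)=\mathrm{Ent}_Z(w)+\tau\|w\|_\infty/\beta^2.$$

**Lemma 8 (One-Step Bound).** *For every $w=w(X,Z)\ge0$, every test $\xi$ and every $t\in(0,1]$,*
$$|\mathbb E[w\xi]|\le4\beta\big(\mathcal D(w)/t+t\,\mathbb E[w\xi^2]\big).$$

*Proof.* Let $F=wg$ with $g=g(Y,Z)\ge0$, and work given $Z=z$. Apply Gibbs' inequality to $\mathbb E[F\mid X]$ with $G=\log w$, and to $\mathbb E[F\mid Y]$ with $G=\log g$. Adding the results gives
$$\mathrm{Ent}(\mathbb E[F\mid X])+\mathrm{Ent}(\mathbb E[F\mid Y])\ge\mathrm{Ent}(F)+\mathbb EF\log\frac{\mathbb EF}{\mathbb Ew\,\mathbb Eg}\ge\mathrm{Ent}(F)+\mathrm{Cov}(w,g).$$
The last step is $a\log(a/b)\ge a-b$. If $\mathbb EF=0$, the inequality between the outer terms is trivial. Averaging over $z$ and applying Lemma 7,
$$\mathbb E\,\mathrm{Cov}(w,g\mid Z)\le2\beta\,\mathrm{Ent}_Z(wg)+2\tau\|wg\|_\infty/\beta. \tag{6}$$

Now let $\omega\ge0$ and $|\eta|\le1$. We have $\omega-1=2\sqrt\omega(\sqrt\omega-1)-(\sqrt\omega-1)^2$ and $(\sqrt\omega-1)^2\le\varphi(\omega)$. Hence
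$$(\omega-1)\eta\le\omega\eta^2+(1-\eta)\varphi(\omega). \tag{7}$$
Since also $\varphi(1+\eta)\le\eta^2$,
$$\varphi(\omega(1+\eta))=(1+\eta)\varphi(\omega)+\omega\varphi(1+\eta)+(\omega-1)\eta\le2\varphi(\omega)+2\omega\eta^2.$$
Apply the second standard fact given $Z$, with $\lambda=\mathbb E[w\mid Z]$ and $\omega=w/\lambda$. For every random $\eta\in[-1,1]$, it gives
$$\mathrm{Ent}_Z(w(1+\eta))\le2\,\mathrm{Ent}_Z(w)+2\,\mathbb E[w\eta^2]. \tag{8}$$
Take $g=1\pm t\xi$ in (6), apply (8), and divide by $t$. ∎

Fix $\pi$ and $M\in\{P,\hat P\}$ with $D=D^M_\pi<\infty$, and write $d=d^M_\pi$. Then $d$ is supported within the support of $\mu$. Under (4) this is immediate. Under (3) it follows by induction on time. Indeed, at reached states $\pi$ uses only actions of $\pi_0$, and both kernels send the support of $\mu$ into the support of $Y$.

From now on, $w=d(X)/\mu(X)$ and $\mathcal D=\mathcal D(w)$.

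**Lemma 9 (Unrecorded Shift).** $\mathcal D\le\frac{24}{23}\,(D+\kappa\tau/\beta^2)$.

*Proof.* Under (4), $\mathrm{Ent}_Z(w)\le\mathrm{Ent}(w)=D$, which suffices.

Under (3), the state marginals of $\bar d$ and $\mu$ are $(1-\gamma)\rho_0+\gamma\bar dM$ and $(1-\gamma)\rho_0+\gamma\mu P$. Let $w'$ be the density of $dM$ with respect to the law $\mu P$ of $Y$. The chain rule and joint convexity of KL give $\mathrm{Ent}(w)\le D+\mathrm{Ent}(w')$. Equivalently,
$$\mathrm{Ent}_Z(w)\le D+\mathrm{Ent}(w')-\mathrm{Ent}(\mathbb E[w\mid Z]).$$

If $M=\hat P$, then $w'=\mathbb E[\mathbb E[w\mid Z]\mid Y]$. The last difference is then at most $0$ by Jensen's inequality.

If $M=P$, then $w'=\mathbb E[w\mid Y]$, so $\mathrm{Ent}(w')\le\mathrm{Ent}(\mathbb E[w\mid Y,Z])$. The difference is then at most $\mathrm{Ent}_Z(\mathbb E[w\mid Y,Z])$. Lemma 7 with $F=w$ gives
$$\mathrm{Ent}_Z(\mathbb E[w\mid Y,Z])\le2\beta\mathcal D. \tag{9}$$
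In both cases $(1-2\beta)\mathcal D\le D+\kappa\tau/\beta^2$. ∎

Let $M'$ be the other kernel in $\{P,\hat P\}$. Let $h(s)=(1-\gamma)V^{M'}_\pi(s)-\frac12\in[-\frac12,\frac12]$ be the centered value function of $\pi$ in $M'$. Define
$$m=\mathbb E[h(Y)\mid Z],\qquad\Delta=h(Y)-m,\qquad v=\mathbb E[w\Delta^2].$$
Both $\Delta$ and $2m\Delta$ are tests, and $\hat P_Xh=\mathbb E[m\mid X]$. The Bellman equation is
$$h(s)=\sum_a\pi(a\mid s)\big[(1-\gamma)(r(x)-\tfrac12)+\gamma M'_xh\big].$$
Summing it against the state marginal $\rho_0+\gamma dM$ of $d$ gives the simulation identity
$$\mathrm{Gap}_\pi(\hat P)=\gamma\Big|\sum_xd(x)(P_x-\hat P_x)h\Big|=\gamma\,|\mathbb E[w\Delta]|. \tag{10}$$
By Jensen's inequality, $h(s)^2\le\frac{1-\gamma}4+\gamma\sum_a\pi(a\mid s)(M'_xh)^2$. Summing this in the same way gives
$$\gamma\sum_xd(x)\big[M_xh^2-(M'_xh)^2\big]\le\tfrac14. \tag{11}$$

**Lemma 10 (Total Variance).** $\gamma v\le1+4\mathcal D$.

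*Proof.* *Case $M=P$.* We have $(\hat P_Xh)^2\le\mathbb E[m^2\mid X]$ and $h(Y)^2-m^2=\Delta^2+2m\Delta$. So (11) gives
$$\gamma v\le\tfrac14+\gamma\,|\mathbb E[w\cdot2m\Delta]|. \tag{12}$$
By Lemma 8 with $t=1$, the last expectation is at most $(\mathcal D+v)/12$ in absolute value. The claim follows.

*Case $M=\hat P$.* Put
$$u=P_Xh,\qquad v_1=\mathbb E\big[w\,\mathbb E[\Delta^2\mid Z]\big],\qquad v_2=\mathbb E[w(u-m)^2].$$
Inequality (11) says $\gamma(v_1+\mathbb E[w(m^2-u^2)])\le\frac14$. Now $m^2-u^2=(u-m)^2-2u(u-m)$. Also $\mathbb E[wu(u-m)]=\mathbb E[wu\Delta]$, because $wu$ is a function of $X$. Therefore
$$\gamma(v_1+v_2)\le\tfrac14+2\gamma\,\mathbb E[wu\Delta].$$

Write $2wu=2mw+w_+-w_-$, where $w_\pm=w(1\pm(u-m))$. These are nonnegative functions of $(X,Z)$ with sum $2w$. By (8), $\mathcal D(w_\pm)\le2\mathcal D+2v_2$. Three applications of Lemma 8 with $t=1$ give
$$2\,\mathbb E[wu\Delta]\le4\beta\,(5\mathcal D+3v+4v_2).$$
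Gibbs' inequality given $Z$, with $e^{\Delta^2}\le1+2\Delta^2$, gives $v\le\mathcal D+2v_1$. Since $4\beta\le1/12$, we obtain
$$\gamma(v_1+v_2)\le\tfrac14+\tfrac23\mathcal D+\tfrac12\gamma(v_1+v_2).$$
Thus $\gamma v_1\le\frac12+\frac43\mathcal D$, and $\gamma v\le1+\frac{11}3\mathcal D$. ∎

### B.2 Proof of Theorem 1

By (10) and Lemmas 8 and 10, for every $t\in(0,1]$,
$$\mathrm{Gap}_\pi(\hat P)\le4\beta\big(\mathcal D/t+t(1+4\mathcal D)\big).$$
Take $t^2=\mathcal D/(1+4\mathcal D)$, or let $t\to0$ if $\mathcal D=0$. The bound becomes
$$8\beta\sqrt{\mathcal D(1+4\mathcal D)}\le8\beta\sqrt{\mathcal D}+16\beta\mathcal D.$$
Substituting Lemma 9 and using $16\cdot\frac{24}{23}<17$ completes the proof. ∎

### B.3 Proof of Proposition 2

Encoders correspond to finite decompositions $\nu=\sum_zp_z\nu_z$ of the law $\nu$ of $(X,Y)$. In these terms,
$$J_\beta=\beta H(\nu)+\sum_zp_zG(\nu_z),\qquad G(\sigma)=H(\sigma_X)+H(\sigma_Y)-(1+\beta)H(\sigma).$$
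The function $G$ is continuous on a simplex, so the convex hull of its graph is compact. A minimizer therefore exists.

Let $Q$, with factors $\phi_0$ and $\psi_0$, have $K$ latent states and loss at most $L$. Draw $Z_0$ from the posterior $\phi_0(z\mid x)\psi_0(y\mid z)/Q(y\mid x)$. The KL divergence from the law of $(X,Y,Z_0)$ to $\mu\phi_0\psi_0$ equals the loss of $Q$. Under the latter law, $X$ and $Y$ are independent given the latent state. Hence $I(X;Y\mid Z_0)\le L$, and $J_\beta(Z_0)\le L+\beta\log K$.

Any $Z$ with $J_\beta(Z)\le J_\beta(Z_0)$ thus has $I(X,Y;Z)\le\log K+L/\beta$. In its induced simulator, $(X,Z)$ and $(\hat Y,Z)$ have the same laws as $(X,Z)$ and $(Y,Z)$ under the encoder. Conditional independence then gives
$$I(X,\hat Y;Z)\le I(X;Z)+I(Y;Z)\le2I(X,Y;Z).$$

For the last claim, start from $Z_0$ and append a bit whenever this lowers $J_\beta$ by more than $\tau$. Appending a bit cannot lower $I(X,Y;Z)$, so each step lowers $I(X;Y\mid Z)$ by more than $\tau$. There are at most $L/\tau$ steps. ∎

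### B.4 Proof of Theorem 5(A)

For existence, restrict the decompositions in B.3 to laws whose conditional given $X$ is $P$. The rate bound carries over because $Z_0$ is forward when $\phi_0$ is deterministic.

Take $M=P$, and assume $D_\pi<\infty$. For $F=w$, the bit in Lemma 7 keeps the encoder forward. So (9) and Lemma 9 hold with $\tau=0$. Relations (10) and (12) did not use stability.

Let $\tilde w=\mathbb E[w\mid Y,Z]$ and let $\xi$ be a test. Apply (7) with $\omega=\tilde w/\mathbb E[w\mid Z]$ and $\eta=\pm t\xi$, multiply by $\mathbb E[w\mid Z]$, and take expectations. With (9), this gives
$$|\mathbb E[w\xi]|=|\mathbb E[\tilde w\xi]|\le4\beta\mathcal D/t+t\,\mathbb E[w\xi^2].$$
Using $t=\frac12$ in (12) yields $\gamma v\le\frac12+16\beta\mathcal D$.

If $\beta\mathcal D\le1/32$, then $\gamma v\le1$. Optimizing $t$ in (10) gives $\mathrm{Gap}_\pi\le4\sqrt{\beta\mathcal D}$. Otherwise, $\mathrm{Gap}_\pi\le1\le\sqrt{32\beta\mathcal D}$. Since $\mathcal D\le\frac{24}{23}D_\pi$, both bounds are at most $6\sqrt{\beta D_\pi}$. ∎

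## C Analysis of the Lower Bounds

### C.1 The instance

The parameters are integers $k,n\ge1$ and reals $\theta,p\in(0,1]$. Let $\mathcal E$ be the set of $2n$ signed standard basis vectors of $\mathbb R^n$. The states are an initial state $s_0$, the set $\mathcal Y=(\{\pm1\}^n)^k$, and two absorbing states $\top$ and $\bot$ with one action each. The discount is $1/2$.

- At $s_0$, the actions are $a\in\mathcal E^k\cup\{0\}$. The next state is $y\in\mathcal Y$ with probability $2^{-kn}\prod_{l=1}^k(1+\theta\langle a_l,y_l\rangle)$.
- At $y\in\mathcal Y$, action $+1$ leads to $\top$ and action $-1$ leads to $\bot$.
- At $s_0$, the data policy plays uniformly on $\mathcal E^k$ with probability $p$, and otherwise plays $0$. On $\mathcal Y$ it plays uniformly.
- The fixed reward is $1$ at $\top$, $0$ at $\bot$, and $\frac12$ elsewhere.

A common action set can be obtained by padding with actions that are never played.

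Replacing $\theta$ by $0$ gives a simulator with three latent states and deterministic $\phi$. The data put mass $\frac12$ on $s_0$, so this simulator has loss at most $pk\theta^2/2$. If $\theta^2\le L$, the choice
$$k=\lfloor2L/(p\theta^2)\rfloor\ge L/(p\theta^2) \tag{13}$$
therefore gives an $L$-instance.

Fix a latent simulator. In what follows, $a$ is uniform on $\mathcal E^k$, $Z\sim\phi(\cdot\mid s_0,a)$ and $\hat Y\sim\psi(\cdot\mid Z)$. Put $R_0=I(a,\hat Y;Z)$. If $p=1$, conditioning on the current state shows that the rate is at least $R_0/2$. Functions on $\mathcal Y$ are extended by zero to the other states.

### C.2 Auxiliary lemmas

A simulator need not respect the layers of the instance. We first show that accurate values force it to do so approximately. Call a distribution $\alpha$ on $\mathcal E^k$ *admissible* if it is at most $2n$ times the uniform distribution. We write $\alpha P$ and $\alpha\hat P$ for the resulting next-state laws from $s_0$.

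**Lemma 11 (From Values to One Step).** *Suppose that $\hat P$ is $(\epsilon,D)$-robust for the fixed reward, with $D\ge\log(3n/p)$. Then for every admissible $\alpha$ and every $f:\mathcal Y\to\{\pm1\}$,*
$$|(\alpha P-\alpha\hat P)f|\le72\epsilon.$$

*Proof.* The policy that plays $\alpha$ at $s_0$ and $f(y)$ at $y$ has divergence at most $\log(2n/p)+\frac12\log2\le D$. Rescale the reward to $2r-1$, so that unnormalized values are accurate to within $4\epsilon$.

Let $U_f$ be the simulated value function of this policy, and put $\hat p=\alpha\hat P$. The real value is $\frac12\alpha Pf$ and the simulated value is $\frac12\hat pU_f$. Hence
$$|\alpha Pf-\hat pU_f|\le8\epsilon. \tag{14}$$
For any simulator, $|U_f|\le2$ everywhere, $U_f\le1$ off $\top$, and $U_f\ge-1$ off $\bot$.

Let $U_+$ and $U_-$ correspond to $f\equiv1$ and $f\equiv-1$. On $\mathcal Y$ we have $U_+-U_-\le2$. Off $\mathcal Y$, the two policies agree until $\mathcal Y$ is reached, which takes at least one step. So $U_+-U_-\le1$ there. By (14), $\hat p(U_+-U_-)\ge2-16\epsilon$. Therefore
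$$\hat p(\mathcal Y^c)+\sum_{y\in\mathcal Y}\hat p(y)\big[(1-U_+(y))+(1+U_-(y))\big]\le16\epsilon. \tag{15}$$

Suppose $f(y)=1$, and run the simulator from $y$. Let $\sigma\ge1$ be the first positive time at which the state is not $\top$. The law of $\sigma$ is the same under $f$ as under the constant policy $+1$. Moreover,
$$1-U_f(y)=\mathbb E\big[2^{-\sigma}(2-U_f(s_\sigma))\big],$$
where $\sigma=\infty$ contributes zero. Since $2-U_f\in[1,4]$ off $\top$ for every $f$, we get $0\le1-U_f(y)\le4(1-U_+(y))$. Symmetrically, $0\le1+U_f(y)\le4(1+U_-(y))$ when $f(y)=-1$.

Now (15) gives $|\hat p(U_f-f)|\le64\epsilon$. Adding (14) proves the lemma. ∎

**Lemma 12 (Correlation Costs Information).** *Let $Y'$ be generated from $\hat Y$ alone. Suppose that its law is a mixture of the uniform law on $\mathcal Y$ and the point mass at the zero vector. Then*
$$\log(2n)\sum_{l=1}^k\mathbb E\langle a_l,Y'_l\rangle\le3R_0.$$

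*Proof.* Let $b=\mathbb E[Y'\mid Z]\in[-1,1]^{kn}$. For every fixed vector $b'$, we have $\mathbb Ee^{\langle b',Y'\rangle}\le e^{\|b'\|^2/2}$. Gibbs' inequality for each value of $Z$ gives $\mathbb E\|b\|^2\le I(Y';Z)+\frac12\mathbb E\|b\|^2$. Hence $\mathbb E\|b\|^2\le2R_0$.

Put $t=\log(2n)$, so that $\cosh t-1\le n$. For $|s|\le1$ we have $\cosh(ts)-1\le s^2(\cosh t-1)$. Therefore
$$\log\Big(\frac1n\sum_{j=1}^n\cosh(tb_{lj})\Big)\le\|b_l\|^2.$$
The left side is the log-moment generating function, at $tb_l$, of a uniform element of $\mathcal E$. Conditional independence and Gibbs' inequality give
$$t\,\mathbb E\langle a_l,Y'_l\rangle=t\,\mathbb E\langle a_l,b_l\rangle\le I(a_l;Z)+\mathbb E\|b_l\|^2.$$
The $a_l$ are independent, so $\sum_lI(a_l;Z)\le R_0$. Summing over $l$ completes the proof. ∎

We will use the following consequence. Suppose that
$$\mathbb E\langle a_l,\hat Y_l\rangle\ge\tfrac78\theta\ \text{ for all }l,\qquad\mathrm{TV}\big(\mathrm{law}(\hat Y),\mathrm{Unif}(\mathcal Y)\big)\le\tfrac18\theta. \tag{16}$$
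A maximal coupling turns $\hat Y$ into a uniform $Y'$, and changes each correlation by at most $\theta/4$. Lemma 12 then gives
$$R_0\ge\tfrac5{24}\,k\theta\log(2n). \tag{17}$$

The conclusion of Lemma 11 implies (16) when $\theta=576\epsilon$. For the first inequality, let $\alpha$ be the law of $a$ given $a_l=u$, take $f(y)=\langle u,y_l\rangle$, and average over $u\in\mathcal E$. For the second, take $\alpha$ uniform and let $f$ be the sign of $\alpha P-\alpha\hat P$.

### C.3 Proof of Theorem 4

*Case $D\ge2$.* Take $p=1$, $\theta=576\epsilon$, $n=\lfloor e^D/3\rfloor\ge2$, and $k$ as in (13). Lemma 11 applies, and $\log(2n)\ge D-\log3\ge D/3$. By (17), the rate is at least $R_0/2\ge cLD/\epsilon$. Since $\sqrt D\le D$, this proves the claim.

*Case $D<2$.* We may assume $D\le1$, at the cost of a constant factor. Take $p=n=1$, $\theta=96\epsilon/\sqrt D$, and $k$ as in (13).

Consider policies that follow $\pi_0$ away from $s_0$. At $s_0$ they play a distribution $\alpha$ that is either uniform or has density $1\pm\sqrt D\,a_l$ for some $l$. Their divergence is at most $D$.

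Let $T$ be an independent time with $\Pr[T=t]=2^{-t}$ for $t\ge1$. The normalized state occupancy is the equal mixture of the point mass at $s_0$ and the law of $s_T$. Robustness for all rewards thus puts the real and simulated laws of $s_T$ within total variation $2\epsilon$.

The real process never returns to $s_0$. So the first simulated return time $\sigma$ satisfies $\Pr[\sigma\le T]=2\Pr[\sigma=T]\le4\epsilon$. In the simulator, set $\tilde Y=s_T$ if $s_T\in\mathcal Y$ and $\sigma>T$, and set $\tilde Y=0$ otherwise. Then $\tilde Y$ is generated from the first simulated state by a kernel that does not depend on $\alpha$. Its law is within total variation $6\epsilon$ of $\frac12\alpha P+\frac12\delta_0$.

Subtract the means of $\tilde Y_l$ under the two densities $1\pm\sqrt D\,a_l$. For uniform $a$, this gives
$$2\sqrt D\;\mathbb E[a_l\tilde Y_l]\ge\theta\sqrt D-24\epsilon.$$
Couple $\tilde Y$ maximally to $Y'\sim\frac12\mathrm{Unif}(\mathcal Y)+\frac12\delta_0$. Then
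$$\mathbb E[a_lY'_l]\ge\theta/2-12\epsilon/\sqrt D-12\epsilon\ge\theta/4.$$
By Lemma 12, the rate is at least $R_0/2\ge k\theta\log(2)/24\ge cL\sqrt D/\epsilon$. ∎

### C.4 Proof of Theorem 5(B)

Use the instance of the case $D\ge2$. We show that each $a_l$ can be guessed from $Z$ with probability at least $3/4$.

Suppose first that the simulator is induced by a forward encoder. Then $\hat Y$ can be sampled by drawing $X'$ from the conditional law of $X$ given $Z$, and then drawing from $P_{X'}$. Hence $\mathbb E\langle a_l,\hat Y_l\rangle$ is at most $\theta$ times the probability that $X'=(s_0,a')$ with $a'_l=a_l$. By (16), this probability is at least $7/8$.

Suppose instead that $\phi$ is deterministic. Let $a'$ be a conditionally independent copy of $a$ given $Z$. For $u\in\mathcal E$, let $\alpha$ and $\alpha'$ be the laws of $a$ and $a'$ given $a_l=u$. Both are admissible. Since $a$ and $a'$ have the same latent state, $\alpha\hat P=\alpha'\hat P$. Applying Lemma 11 to both, with $f(y)=\langle u,y_l\rangle$, gives
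$$\theta-\theta\Pr[a'_l=u\mid a_l=u]\le(\alpha P-\alpha'P)f\le\theta/4.$$

In either case, Fano's inequality gives $I(a_l;Z)\ge\frac34\log(2n)-\log2\ge\frac14\log(2n)$, because $n\ge2$. Summing over the independent coordinates, the rate is at least $\frac k8\log(2n)\ge cLD/\epsilon^2$. ∎

### C.5 Proof of Proposition 6

(A) Take $n=1$, $p=3e^{-D}$, $\theta=576\epsilon$, and $k$ as in (13). Lemma 11 applies. By (17), $\log K\ge R_0\ge cLe^D/\epsilon$.

(B) Take $k=p=1$ and $\theta=\sqrt L$. Suppose that $\mathbb E_\mu\mathrm{TV}(P_X,\hat P_X)\le\theta/32$. Then the average total variation error at $s_0$ is at most $\theta/16$, which implies (16). By (17), the rate is at least $\frac5{48}\sqrt L\log(2n)$. This exceeds $R$ when $n$ is large enough. ∎
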